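\documentclass[aps,pra,twocolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket,bm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tl}{tl}
\DeclareMathOperator{\re}{Re}
\newcommand{\mc}{\mathcal}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ketbra}[2]{\vert #1\rangle\langle #2\vert}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Tight bounds on channel discrimination and estimation without entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An entanglement-free scheme may keep a probe coherent over many uses of a quantum channel, measure it mid-circuit and feed the outcomes forward, but it may not entangle the probe with a memory. Tight bounds for such schemes have been known only for particular families of channels. In this work, we determine their sample complexity for distinguishing any two channels, up to a logarithmic factor and with constants independent of the dimension. The answer involves a single channel use: it is the tradeoff between the error of an approximate one-qubit code and the signal that the code lets through. From it we derive the asymptotic theory of one-parameter channel estimation without entanglement. The Heisenberg limit is reachable if and only if the probe alone hosts an exact code on which the signal acts nontrivially, and the best such code gives the optimal coefficient. Deciding this condition is NP-hard. With entanglement, the optimal Fisher information of $N$ uses is always $\Theta(N)$ or $\Theta(N^2)$. Without entanglement, we show that its exponent is a rational number in $[1,2]$, that every such number occurs, and that $\Theta(N\log N)$ occurs as well.
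\end{abstract}

\maketitle

Entangling a probe with a quantum memory can greatly reduce the number of experiments needed to learn about a physical process~\cite{huang2022,cchl,czsj}. To say how much is due to entanglement, one must know the best that can be done without it. Chen, Oh, Zhou, Huang and Jiang~\cite{source} made this question precise. They showed that schemes built from operations that are separable between the probe and the memory are equivalent to circuits on the probe alone, assisted by mid-circuit measurements and classical feedforward. They then found the sample complexity of such schemes for learning Pauli eigenvalues, and asked which other tasks separate the two settings. Later work has refined the role of entanglement for Pauli channels~\cite{kimoh,kwon,kang}.

The hard instances in Ref.~\cite{source} are close to the completely depolarizing channel, so the probe forgets its past within a few uses. A general channel lets the probe carry information for a long time, and feedforward can act as error correction. For such channels even the simplest tasks, distinguishing two hypotheses and estimating one parameter, have lacked a general solution without entanglement.

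With entanglement, one-parameter estimation is well understood. Let $K_j$ be the Kraus operators of the channel and let $H=i\sum_jK_j^\dagger\dot K_j$. The optimal Fisher information of $N$ uses is $\Theta(N^2)$, the Heisenberg limit, if $H\notin\mathrm{span}\{K_i^\dagger K_j\}$, and it is $\Theta(N)$ otherwise~\cite{ddm,zhoujiang}. Without an ancilla, sufficient conditions for the Heisenberg limit are known~\cite{layden,liuyang}, as are upper bounds that are tight for certain channels~\cite{zhou2024,santos}. Zhou~\cite{zhou2024} left open whether measurement and feedforward can restore the Heisenberg limit even for a noisy qubit.

In this work, we treat both tasks for all finite-dimensional channels. We compare an arbitrary entanglement-free scheme with a very simple one: encode a qubit in a fixed approximate code, query and decode a fixed number of times, measure, and start again. We show that no scheme improves on this by more than a logarithmic factor. This yields a necessary and sufficient condition for the Heisenberg limit, in discrete and in continuous time. It also shows that the dichotomy between $N$ and $N^2$ depends on entanglement. Without entanglement, the possible exponents are exactly the rational numbers between $1$ and $2$.

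\section{Setup}

The unknown channel maps a probe $\mc H_S$ to an output $\mc H_B$. Both are finite-dimensional and $\dim\mc H_S\ge2$. An \emph{entanglement-free scheme} prepares the probe, applies a quantum instrument from $\mc H_B$ to $\mc H_S$ between consecutive queries, and ends with a measurement. Each operation is noiseless and may depend on all earlier outcomes. These are the classical-memory-assisted schemes of Ref.~\cite{source}. By Proposition~1 there, our results hold equally for separable schemes with an ancilla of any size.

Fix two channels $\Lambda_0,\Lambda_1$. A scheme has outcome distributions $p_0,p_1$ under the two hypotheses. We study
\begin{equation}
D_N:=\sup\sum_{\bm o}\Big(\sqrt{p_0(\bm o)}-\sqrt{p_1(\bm o)}\Big)^2,
\end{equation}
where the supremum is over entanglement-free schemes with $N$ queries. Identifying the channel with probability $2/3$ requires $D_N\ge1/9$. Conversely, $O(N)$ queries suffice once $D_N=\Omega(1)$. We write $h:=\sqrt{D_1}$.

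A \emph{code} consists of an isometry $E:\mathbb C^2\to\mc H_S$ and a decoding channel $\mc D$ from $\mc H_B$ to $\mathbb C^2$. It defines two qubit channels $\mc N_j(\rho):=\mc D\circ\Lambda_j(E\rho E^\dagger)$. Its \emph{error} and its \emph{signal} are
\begin{equation}
\delta:=1-F_e(\mc N_0),\quad g:=\max_\rho\tfrac12\|(\mc N_1-\mc N_0)(\rho)\|_1,
\end{equation}
where $F_e$ is the entanglement fidelity. A code with error $1/m$ keeps a qubit alive for about $m$ queries. For each integer $m\ge1$, define
\begin{equation}
\gamma_m:=\max_{\text{codes with }\delta\le1/m}\big(g+h/\sqrt m\big),
\end{equation}
and set $\gamma_m:=0$ if there is no such code. Each $\gamma_m$ is defined by one use of the channels.

\section{Bounds on channel discrimination}

Our main result is the following.

\begin{theorem}\label{th:main}
There are universal constants $c,C>0$ such that, for any two channels and any $N\ge1$,
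\begin{equation}\label{eq:main}
c\min\Big\{1,\,N\max_{m\le N}m\gamma_m^2\Big\}\le D_N\le CN\sum_{m=1}^N\gamma_m^2 .
\end{equation}
\end{theorem}

The sum is at most $(1+\ln N)\max_{m\le N}m\gamma_m^2$. Hence, if $N_*$ is the least $N$ with $N\max_{m\le N}m\gamma_m^2\ge1$, the sample complexity of distinguishing the channels without entanglement is $O(N_*)$ and $\Omega(N_*/\log 2N_*)$. The logarithm cannot be removed from the upper bound on $D_N$, as Theorem~\ref{th:examples} will show.

If every code has error at least $\delta_*$, the theorem gives $D_N=O(Nh^2/\delta_*)$. For example, when $\Lambda_0$ is entanglement breaking, concatenation and feedforward save at most a universal constant factor over independent single-query experiments.

\begin{proof}[Proof Sketch of Theorem~\ref{th:main}]
The first inequality comes from iterating the best code about $m$ times. For the second, we unravel the experiment into branches. Each branch carries a pair of vectors $(u,v)$, one per hypothesis, and their span serves as a code. We assign to the pair a potential that bounds the final distinguishability and rewards the part of $v$ orthogonal to $u$. No instrument can increase this potential. A query increases it in proportion to the signal of the code. If the code has error $\delta$, however, the environment can be measured so that a fraction of order $\delta$ of the reward is lost. Placing one reward at each scale $m$ balances gain against loss for all codes at once. See Supplemental Materials (SM) Sec.~\ref{sm:main} for the full proof.
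\end{proof}

\section{Bounds on channel estimation}

Now let $\Lambda_\theta$ have Kraus operators $K_j(\theta)$ that are twice continuously differentiable near $\theta=0$. Dots denote derivatives at $0$, and we assume $\dot\Lambda\neq0$. Let $F_N$ be the supremum of the Fisher information of the outcomes at $\theta=0$ over entanglement-free schemes with $N$ queries.

Call a rank-two projector $P$ on $\mc H_S$ \emph{correctable} if it satisfies the Knill--Laflamme conditions~\cite{kl}, that is, $PK_i^\dagger K_jP\propto P$ for all $i,j$ at $\theta=0$. Let $\gap(PHP)$ be the difference between the two eigenvalues of $PHP$ on the range of $P$.

\begin{theorem}\label{th:est}
Every such family has the following properties.
\begin{enumerate}
\item[(a)] With the maximum of an empty set taken to be $0$,
\[
\lim_{N\to\infty}\frac{F_N}{N^2}=\max_{P\ \mathrm{correctable}}\gap(PHP)^2 .
\]
\item[(b)] There is a rational $\alpha\in[1,2]$ such that $F_N=\Theta(N^\alpha)$ if $\alpha>1$, while $F_N$ is $\Omega(N)$ and $O(N\log N)$ if $\alpha=1$.
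\item[(c)] If no $P$ is correctable, then $F_N=\Theta(N)$.
\item[(d)] Suppose $\Lambda_\theta(\rho)=\Lambda_0(e^{-i\theta H}\rho e^{i\theta H})$ and $\alpha>1$. For a small enough constant $\theta_0>0$, estimating any $\theta\in[-\theta_0,\theta_0]$ to error $\varepsilon$ with probability $2/3$ takes $\Theta(\varepsilon^{-2/\alpha})$ queries without entanglement.
\end{enumerate}
\end{theorem}

Here the implied constants depend on the family. By (a), the Heisenberg limit is reachable exactly when some correctable $P$ has $PHP\not\propto P$. By (c), every qubit channel that is not unitary at $\theta=0$ has $F_N=\Theta(N)$. This answers the question of Ref.~\cite{zhou2024}, and improves the bound $O(N^{3/2})$ obtained there for controls with no classical memory.

The exponent has a simple meaning. The largest first-order signal among codes with error at most $\delta$ behaves as $\delta^\beta$ for small $\delta$, and $\alpha=\max\{1,2-2\beta\}$. The proof is in SM Sec.~\ref{sm:est}.

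Since the constants in Theorem~\ref{th:main} are universal, we can also take the limit of fast control. Consider a Lindblad generator $\mc L_\theta=\mc L_0-i\theta[H,\cdot\,]$ with jump operators $L_i$. Let $F(T)$ be the supremum over $N$ of $F_N$ for the channel $e^{T\mc L_\theta/N}$.

\begin{theorem}\label{th:lindblad}
If some rank-two projector on $\mc H_S$ satisfies $PL_iP\propto P$ and $PL_i^\dagger L_jP\propto P$ for all $i,j$, and $PHP\not\propto P$, then $F(T)=\Theta(T^2)$. Otherwise $F(T)=o(T^2)$.
\end{theorem}

The first statement is due to Zhou, Zhang, Preskill and Jiang~\cite{zzpj}. The converse is new and is proved in SM Sec.~\ref{sm:lindblad}. Layden \textit{et al.}~\cite{layden} showed that such a code exists for commuting noise whenever an ancilla-assisted one does, and gave a non-commuting example where it does not. In that example, we can now conclude that no entanglement-free scheme of any kind reaches the Heisenberg limit.

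\section{Intermediate scalings}

Every exponent allowed by Theorem~\ref{th:est} is realized.

\begin{theorem}\label{th:examples}
Among families $\Lambda_\theta(\rho)=\Lambda_0(e^{-i\theta H}\rho e^{i\theta H})$:
\begin{enumerate}
\item[(a)] for all integers $0<p<q$, there is one with $\dim\mc H_S=q+2$ and $F_N=\Theta(N^{2-p/q})$;
\item[(b)] there is one with $\dim\mc H_S=4$ and $F_N=\Theta(N\log N)$.
\end{enumerate}
All of them reach the Heisenberg limit with entanglement.
\end{theorem}

A three-level probe already shows the effect. Drive it with $H=\ketbra01+\ketbra10$, then weakly measure the population of $\ket1$ and hand the outcome to the learner. The code spanned by $\ket0+t\ket1$ and $\ket2$ has signal of order $t\theta$ and error of order $t^4$, and no code has a better tradeoff. Thus $F_N=\Theta(N^{3/2})$. Estimating $\theta$ takes $\Theta(\varepsilon^{-4/3})$ queries without entanglement and $\Theta(\varepsilon^{-1})$ with it.

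The scheme behind (b) uses feedforward in an essential way. It chooses a new code after every query, and it protects the qubit more strongly when the record shows that the qubit holds more information.

Finally, the entanglement-assisted criterion can be checked by linear algebra. Unless $\mathsf P=\mathsf{NP}$, there is no comparably simple criterion without entanglement.

\begin{proposition}\label{prop:np}
Given $H$ and a basis of $\mathrm{span}\{K_i^\dagger K_j\}$ as explicit matrices over $\mathbb Q(i)$, it is NP-hard to decide whether $F_N=\Theta(N^2)$.
\end{proposition}

Both results are proved in SM Sec.~\ref{sm:examples}.

\section{Discussion}

We have reduced two-hypothesis discrimination and one-parameter estimation without entanglement to a question about one logical qubit and one channel use. The results extend at once to a memory of $k$ qubits, by applying them to $\Lambda\otimes\id_{2^k}$.

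We briefly compare with earlier bounds. Ref.~\cite{source} controls the mid-circuit states by a recurrence that contracts because the channel is very noisy. Santos and Nimmrichter~\cite{santos} consider the same class of schemes and bound $F_N$ by the largest gain in quantum Fisher information in one query. This bound is linear in $N$ when the gain is finite and quadratic otherwise, and it certifies constant-factor advantages of a quantum memory. Our potential also tracks how much of the information is still coherent, which is what resolves the scalings in between. Liu and Yang~\cite{liuyang} give sufficient conditions for the Heisenberg limit with unitary control. Ancilla-free codes spread over many probes~\cite{zmj} entangle each probe with the others, so they are not entanglement-free in our sense. Channel discrimination has been studied with restricted memory in Ref.~\cite{ohst} and with unrestricted memory in Ref.~\cite{hmnw}. Fractional exponents are known in frequency estimation when the interrogation time, and hence the channel, changes with the number of probes~\cite{chin,chaves}. Here the channel is fixed and memoryless.

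Our proof borrows several ideas. Choosing the environment to weaken the learner is the basis of the purification method~\cite{fujiwara,escher}. The passage from an ignorant environment to a decoder is the decoupling principle~\cite{sw,bo}. The rewards in the potential are Huber functions~\cite{huber}, which we use as smoothed versions of the concurrence~\cite{wootters}. Repeated sensing with an imperfect code appears in Ref.~\cite{layden}.

Two questions remain. We do not know which growth rates occur between $N$ and $N\log N$. Our results also do not cover tasks with many parameters, such as the one in Ref.~\cite{source}, where a single scheme must be sensitive to exponentially many alternatives. It would be interesting to know whether larger approximate codes govern those tasks in a similar way.

\begin{thebibliography}{99}
\bibitem{huang2022} H.-Y. Huang \textit{et al.}, Quantum advantage in learning from experiments, Science \textbf{376}, 1182 (2022).
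\bibitem{cchl} S. Chen, J. Cotler, H.-Y. Huang, and J. Li, Exponential separations between learning with and without quantum memory, Proc.\ FOCS 2021, p.~574.
\bibitem{czsj} S. Chen, S. Zhou, A. Seif, and L. Jiang, Quantum advantages for Pauli channel estimation, Phys. Rev. A \textbf{105}, 032435 (2022).
\bibitem{source} S. Chen, C. Oh, S. Zhou, H.-Y. Huang, and L. Jiang, Tight bounds on Pauli channel learning without entanglement, Phys. Rev. Lett. \textbf{132}, 180805 (2024); arXiv:2309.13461.
\bibitem{kimoh} M. Kim and C. Oh, On the fundamental resource for exponential advantage in quantum channel learning, arXiv:2507.11089.
\bibitem{kwon} H. Kwon, S. H. Lie, and L. Jiang, Universal sample complexity bounds in quantum learning theory via Fisher information matrix, arXiv:2602.21510.
\bibitem{kang} H. Kang, S. Jeon, and C. Oh, Bound entanglement is insufficient for an exponential quantum learning advantage, arXiv:2607.19017.
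\bibitem{ddm} R. Demkowicz-Dobrza\'nski and L. Maccone, Using entanglement against noise in quantum metrology, Phys. Rev. Lett. \textbf{113}, 250801 (2014).
\bibitem{zhoujiang} S. Zhou and L. Jiang, Asymptotic theory of quantum channel estimation, PRX Quantum \textbf{2}, 010343 (2021).
\bibitem{layden} D. Layden, S. Zhou, P. Cappellaro, and L. Jiang, Ancilla-free quantum error correction codes for quantum metrology, Phys. Rev. Lett. \textbf{122}, 040502 (2019).
\bibitem{liuyang} Q. Liu and Y. Yang, Heisenberg-limited quantum metrology without ancilla, arXiv:2403.04585.
\bibitem{zhou2024} S. Zhou, Limits of noisy quantum metrology with restricted quantum controls, arXiv:2402.18765.
\bibitem{santos} L. S. V. Santos and S. Nimmrichter, Genuine advantages of coherent feedback-control in quantum metrology, arXiv:2612.04655.
\bibitem{kl} E. Knill and R. Laflamme, Theory of quantum error-correcting codes, Phys. Rev. A \textbf{55}, 900 (1997).
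\bibitem{zzpj} S. Zhou, M. Zhang, J. Preskill, and L. Jiang, Achieving the Heisenberg limit in quantum metrology using quantum error correction, Nat. Commun. \textbf{9}, 78 (2018).
\bibitem{zmj} S. Zhou, A. G. Manes, and L. Jiang, Achieving metrological limits using ancilla-free quantum error-correcting codes, Phys. Rev. A \textbf{109}, 042406 (2024).
\bibitem{ohst} T.-A. Ohst, S. Zhang, H. C. Nguyen, M. Pl\'avala, and M. T. Quintino, Characterising memory in quantum channel discrimination via constrained separability problems, arXiv:2411.08110.
\bibitem{hmnw} Z. Huang, J. J. Meyer, T. Nuradha, and M. M. Wilde, Query complexities of quantum channel discrimination and estimation: A unified approach, arXiv:2511.10832.
\bibitem{chin} A. W. Chin, S. F. Huelga, and M. B. Plenio, Quantum metrology in non-Markovian environments, Phys. Rev. Lett. \textbf{109}, 233601 (2012).
\bibitem{chaves} R. Chaves, J. B. Brask, M. Markiewicz, J. Ko{\l}ody\'nski, and A. Ac\'in, Noisy metrology beyond the standard quantum limit, Phys. Rev. Lett. \textbf{111}, 120401 (2013).
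\bibitem{fujiwara} A. Fujiwara and H. Imai, A fibre bundle over manifolds of quantum channels and its application to quantum statistics, J. Phys. A \textbf{41}, 255304 (2008).
\bibitem{escher} B. M. Escher, R. L. de Matos Filho, and L. Davidovich, General framework for estimating the ultimate precision limit in noisy quantum-enhanced metrology, Nat. Phys. \textbf{7}, 406 (2011).
\bibitem{sw} B. Schumacher and M. D. Westmoreland, Approximate quantum error correction, Quantum Inf. Process. \textbf{1}, 5 (2002).
\bibitem{bo} C. B\'eny and O. Oreshkov, General conditions for approximate quantum error correction and near-optimal recovery channels, Phys. Rev. Lett. \textbf{104}, 120501 (2010).
\bibitem{huber} P. J. Huber, Robust estimation of a location parameter, Ann. Math. Stat. \textbf{35}, 73 (1964).
\bibitem{wootters} W. K. Wootters, Entanglement of formation of an arbitrary state of two qubits, Phys. Rev. Lett. \textbf{80}, 2245 (1998).
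\bibitem{watrous} J. Watrous, \textit{The Theory of Quantum Information} (Cambridge University Press, 2018), Sec.~3.2.
\bibitem{vdd} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Math. J. \textbf{84}, 497 (1996).
\bibitem{higgins} B. L. Higgins, D. W. Berry, S. D. Bartlett, H. M. Wiseman, and G. J. Pryde, Entanglement-free Heisenberg-limited phase estimation, Nature \textbf{450}, 393 (2007).
\bibitem{karp} R. M. Karp, Reducibility among combinatorial problems, in \textit{Complexity of Computer Computations} (Plenum, 1972), p.~85.
\end{thebibliography}

\newpage
\onecolumngrid
\begin{center}
\textbf{\large Supplemental Materials: Tight bounds on channel discrimination\\ and estimation without entanglement}
\end{center}
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

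\section{Preliminaries}\label{sm:pre}

We write $|u|$ for the norm of a vector, and $|u\wedge v|:=(|u|^2|v|^2-|\ip uv|^2)^{1/2}$. The operator norm is $\|X\|$, and $x_+:=\max\{x,0\}$. For a Hermiticity-preserving map we set $\|\mc X\|:=\max_\rho\|\mc X(\rho)\|_1$, maximized over states. This norm is submultiplicative and equals $1$ on channels. The traceless part of a $2\times2$ matrix is $\tl X:=X-\frac12\Tr(X)I$. For Hermitian $X$ we have $\|\tl X\|=\frac12\gap X$.

\begin{definition}
An \textbf{entanglement-free scheme} with $N$ queries consists of an ensemble of subnormalized states $\{\rho_{o_0}\}$ on $\mc H_S$, instruments $\{\mc C^{\bm o_{<t}}_{o_t}\}_{o_t}$ from $\mc H_B$ to $\mc H_S$ for $1\le t<N$, and POVMs $\{M^{\bm o_{<N}}_{o_N}\}_{o_N}$ on $\mc H_B$. The outcome sets are finite but of any size. The outcome distribution is
\[
\Pr[\bm o|\Lambda]=\Tr\big[M^{\bm o_{<N}}_{o_N}\,\big(\Lambda\circ\mc C^{\bm o_{<N-1}}_{o_{N-1}}\circ\cdots\circ\Lambda\circ\mc C^{o_0}_{o_1}\circ\Lambda\big)(\rho_{o_0})\big].
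\]
\end{definition}

Allowing $\mc H_B\ne\mc H_S$ is only a convenience. One can embed both spaces in $n$ qubits and precede $\Lambda$ by a channel onto $\mc H_S$ that fixes the states of $\mc H_S$. The resulting $n$-qubit channel and $\Lambda$ simulate each other through fixed operations on the probe.

Let $\Hel(p,q):=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. It does not increase under coarse-graining, it is at least the squared total variation distance, and $1-\Hel/2$ is multiplicative over independent experiments. Let $f(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1$. We use two standard facts~\cite{watrous}. First, the largest value of $\Hel$ obtainable by measuring $\rho$ and $\sigma$ is $2-2f(\rho,\sigma)$. Second, for any purification of $\rho$ on a large enough space, some purification of $\sigma$ has inner product $f(\rho,\sigma)$ with it (Uhlmann's theorem). In particular,
\begin{equation}\label{eq:h}
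h^2=\max_{\psi}\big[2-2f(\Lambda_0(\psi),\Lambda_1(\psi))\big],\qquad g\le h\ \text{ for every code}.
\end{equation}
The sequence $\gamma_m$ is non-increasing, and $h\le\gamma_1\le2h$.

Fix a Stinespring isometry $V:\mc H_S\to\mc H_B\otimes\mc H_{\rm env}$ of $\Lambda_0$, with $\dim\mc H_{\rm env}\ge\dim\mc H_B$. Given a code with error $\delta$, let $W:\mc H_B\to\mathbb C^2\otimes\mc H_F$ be a Stinespring isometry of its decoder, and put $T:=(W\otimes I)VE$. The vector $\frac12\sum_{x=0,1}(\bra x\otimes I)T\ket x\in\mc H_F\otimes\mc H_{\rm env}$ has squared norm $F_e(\mc N_0)$, so it equals $\sqrt{1-\delta}\,\omega$ for a unit vector $\omega$. The squared Hilbert--Schmidt norm of $T-I\otimes\omega$ is then $4-4\sqrt{1-\delta}\le4\delta$. Hence, for every qubit operator $Y$ with $\|Y\|\le1$,
\begin{equation}\label{eq:T}
\|T-I\otimes\omega\|\le2\sqrt\delta,\qquad\|(Y\otimes I)T-TY\|\le4\sqrt\delta .
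\end{equation}

\section{Bounds on channel discrimination}\label{sm:main}

In this section we prove Theorem~\ref{th:main}. We assume $h>0$, since otherwise the two channels are equal.

\subsection{Iterating a code}

\begin{lemma}\label{lem:ramsey}
Take a code with error at most $\delta$. After a unitary that depends only on $\mc N_0$ is appended to the decoder, the map $\mc X:=\mc N_1-\mc N_0$ satisfies $\|\mc X\|=2g$ and
\begin{equation}\label{eq:ramsey}
\|\mc N_1^k-\mc N_0^k-k\mc X\|\le k(k-1)\,(8\delta+\|\mc X\|)\,\|\mc X\|\qquad\text{for all }k\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
A unitary does not change $g$. Write $\mc N_0$ on Bloch vectors as $x\mapsto Mx+b$. Then $\|M\|\le1$ and $F_e=(1+\Tr M)/4$. Append the rotation that maximizes $\Tr M$. Stationarity under further rotations makes $M$ symmetric. Its eigenvalues are at most $1$ and sum to at least $3-4\delta$, so each is at least $1-4\delta$. If $b\ne0$, the unit vector $x=b/|b|$ gives $1\ge x\cdot(Mx+b)\ge1-4\delta+|b|$. So $|b|\le4\delta$. It follows that $\|\mc N_0-\id\|\le8\delta$ and $\|\mc N_1-\id\|\le8\delta+\|\mc X\|$. Finally, $\mc N_1^k-\mc N_0^k=\sum_{j=0}^{k-1}\mc N_1^j\mc X\mc N_0^{k-1-j}$, and each term is within $(k-1)(8\delta+\|\mc X\|)\|\mc X\|$ of $\mc X$.
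\end{proof}

\begin{proof}[Proof of the first inequality of Theorem~\ref{th:main}]
Repeating the best single-query experiment gives $D_N=\Omega(\min\{1,Nh^2\})$. Next let $m\le N$, and take a code with error at most $1/m$ and signal $g>0$. Put $k:=\lceil\min\{m,1/g\}/20\rceil\le N$. Then $(k-1)(8/m+2g)\le1/2$, and Lemma~\ref{lem:ramsey} gives $\|\mc N_1^k-\mc N_0^k\|\ge kg$. So some experiment with $k$ queries has $\Hel\ge k^2g^2/4$. Repeating it $\lfloor N/k\rfloor$ times gives
\[
D_N=\Omega(\min\{1,Nkg^2\})=\Omega(\min\{1,Nmg^2,Ng\}).
\]
If $Ng<1$ then $Ng\ge N^2g^2\ge Nmg^2$, so the last entry of the minimum can be dropped. The claim follows from $m(g+h/\sqrt m)^2\le2mg^2+2h^2$.
\end{proof}

\subsection{A potential for pairs of vectors}

For $a>0$, let $B_a(u):=\{y:\ y\perp u,\ |y|\le a|u|\}$, which is a compact convex set. Define
\begin{equation}
\Phi_a(u,v):=\max_{y\in B_a(u)}\big(2\re\ip yv-|y|^2\big)=|v|^2-\min_{y\in B_a(u)}|v-y|^2\ \ge0 .
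\end{equation}
The optimizer, denoted $y_a(u,v)$, is the point of $B_a(u)$ nearest to $v$. Suppose that $|u|=1$ and $v=\lambda u+r\phi$, where $r\ge0$ and $\phi\perp u$ is a unit vector. Then $r=|u\wedge v|$ and $y_a(u,v)=\min\{r,a\}\phi$. Thus $\Phi_a$ equals $r^2$ for $r\le a$ and $2ar-a^2$ for $r\ge a$. The linear part is what makes $\Phi_a$ sensitive to decoherence.

\begin{lemma}\label{lem:pot}
(a) For all $u,v,w$, we have $\Phi_a(u,v+w)\le\Phi_a(u,v)+2\re\ip{y_a(u,v)}w+|w|^2$.

(b) Let $u,v,r,\phi$ be as above, and let $U=\bigoplus_iU_i$ be an isometry into a direct sum. Put $y:=y_a(u,v)$, $y':=\bigoplus_iy_a(U_iu,U_iv)$ and $A:=\sum_i|U_iu\wedge U_i\phi|$. Then $A\le1$ and
\begin{equation}
\sum_i\Phi_a(U_iu,U_iv)\le\Phi_a(u,v)-|y'-Uy|^2-2a(r-a)_+(1-A).
\end{equation}
\end{lemma}

\begin{proof}
(a) Let $y=y_a(u,v)$ and $z\in B_a(u)$. Since $y$ is the nearest point of a convex set, $|v-z|^2\ge|v-y|^2+|z-y|^2$. Therefore
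\[
2\re\ip z{v+w}-|z|^2\le\Phi_a(u,v)-|z-y|^2+2\re\ip{z-y}w+2\re\ip yw .
\]
The two middle terms add up to at most $|w|^2$.

(b) The Cauchy--Schwarz inequality gives $A\le\sum_i|U_iu||U_i\phi|\le1$. By the second formula for $\Phi_a$,
\[
\Phi_a(u,v)-\sum_i\Phi_a(U_iu,U_iv)=|Uv-y'|^2-|Uv-Uy|^2=|Uy-y'|^2+2\re\ip{U(v-y)}{Uy-y'} .
\]
Here $v-y=\lambda u+(r-a)_+\phi$, and both $Uy$ and $y'$ are orthogonal to $Uu$. So the last term vanishes if $r\le a$, and otherwise it equals $2(r-a)(a-\re\ip{U\phi}{y'})$. The $i$-th block of $y'$ is orthogonal to $U_iu$ and has norm at most $a|U_iu|$. Hence $\re\ip{U\phi}{y'}\le aA$.
\end{proof}

Given scales $a_k>0$ and weights $\kappa_k\ge0$ with $\kappa:=\sum_k\kappa_k\le1$, our potential is
\begin{equation}
\Phi(u,v):=|v-u|^2+\sum_k\kappa_k\Phi_{a_k}(u,v).
\end{equation}
It is homogeneous of degree two in the pair, and $\Phi(u,u)=0$. By Lemma~\ref{lem:pot}(b) and homogeneity, $\sum_i\Phi(U_iu,U_iv)\le\Phi(u,v)$ whenever $\sum_iU_i^\dagger U_i=I$. (If $u,v$ are linearly dependent, all the terms $\Phi_{a_k}$ vanish.)

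\subsection{The effect of one query}

An orthonormal basis $\{\ket i\}$ of $\mc H_{\rm env}$ gives Kraus operators $V_i:=(I\otimes\bra i)V$ of $\Lambda_0$. The next lemma says that a two-dimensional subspace has a good decoder unless some basis makes the quantity $A$ drop.

\begin{lemma}\label{lem:dec}
Let $E$ be an isometry with columns $u,\phi$. There are an orthonormal basis of $\mc H_{\rm env}$ and a decoder for $E$ whose error satisfies $\delta\le6(1-A)$, where $A=\sum_i|V_iu\wedge V_i\phi|$.
\end{lemma}

\begin{proof}
Let $\mc E(X):=\Tr_B[VEXE^\dagger V^\dagger]$, and let $P_1,P_2,P_3$ be the Pauli matrices. Put $\sigma:=\mc E(I/2)$ and $\Delta_k:=\mc E(P_k/2)$. Since $\sigma\pm\Delta_k\ge0$, there are Hermitian $Z_k$ with $\Delta_k=\frac12(Z_k\sigma+\sigma Z_k)$. Let $Q:=\sum_k\Tr\sigma Z_k^2$.

We first choose the basis. Take $k$ with $\Tr\sigma Z_k^2\ge Q/3$, and an eigenbasis $\{\ket i\}$ of $Z_k$ with eigenvalues $z_i$. With $\sigma_i:=\bra i\sigma\ket i$ we have $\bra i\Delta_k\ket i=z_i\sigma_i$. The Gram matrix of $V_iu,V_i\phi$ is $E^\dagger V_i^\dagger V_iE=\sigma_iI+\sum_l\bra i\Delta_l\ket iP_l$. Its determinant is $|V_iu\wedge V_i\phi|^2$, and it is at most $\sigma_i^2(1-z_i^2)$. Therefore
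\[
A\le\sum_i\sigma_i(1-z_i^2/2)\le1-Q/6 .
\]

We now find a decoder with $\delta\le Q$. Send half of a Bell state $\ket\Psi$ through $VE$. The reference qubit and the environment are left in the state $\rho=\tau+\frac12\sum_lP_l^{\sf T}\otimes\Delta_l$, where $\tau:=\frac I2\otimes\sigma$. For $Z:=\sum_lP_l^{\sf T}\otimes Z_l$ we have $\rho-\tau=\frac12(Z\tau+\tau Z)$ and $\Tr\tau Z^2=Q$. Let a POVM $\{M_x\}$ give distributions $p$ on $\rho$ and $q$ on $\tau$. By the Cauchy--Schwarz inequality,
\[
(p(x)-q(x))^2=(\re\Tr M_xZ\tau)^2\le q(x)\Tr[M_xZ\tau Z].
\]
So $\Hel(p,q)\le\sum_{x:q(x)>0}(p(x)-q(x))^2/q(x)\le Q$, which means $f(\rho,\tau)\ge1-Q/2$. The system $B$ purifies $\rho$. The vector $\ket\Psi\otimes\ket{\omega}$ purifies $\tau$ when $\omega$ purifies $\sigma$. By Uhlmann's theorem, some isometry $W:\mc H_B\to\mathbb C^2\otimes\mc H_F$ makes the overlap of the two purifications equal to $f(\rho,\tau)$. Applying $W$ and discarding $\mc H_F$ is a decoder with $F_e\ge f(\rho,\tau)^2\ge2f(\rho,\tau)-1\ge1-Q$.
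\end{proof}

\begin{lemma}\label{lem:step}
Let $R\ge2$, and let $u,v\in\mc H_S$ satisfy $|u|=1$ and $|v|\le R$. Put $r:=|u\wedge v|$. There are decompositions $\Lambda_0(uu^\dagger)=\sum_iu_iu_i^\dagger$ and $\Lambda_1(vv^\dagger)=\sum_iv_iv_i^\dagger$, and a code with error $\delta$ and signal $g$, such that
\begin{equation}\label{eq:step}
\sum_i\Phi(u_i,v_i)-\Phi(u,v)\le2(1+\kappa R)\,r\,(g+4h\sqrt\delta)-\frac\delta3\sum_k\kappa_ka_k(r-a_k)_++8R^2h^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $v=\lambda u+r\phi$ with a unit vector $\phi\perp u$, chosen arbitrarily if $r=0$. Take the basis and the code from Lemma~\ref{lem:dec}, and identify $\mathrm{span}\{u,\phi\}$ with $\mathbb C^2$ through $E$. By Uhlmann's theorem and Eq.~\eqref{eq:h}, $\Lambda_1(vv^\dagger)$ has a purification $Vv+w$ with
\begin{equation}\label{eq:w}
|w|\le h|v|,\qquad\ip{Vv}w=-|w|^2/2 .
\end{equation}
Set $u_i:=V_iu$ and $v_i:=V_iv+(I\otimes\bra i)w$. These give the required decompositions.

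Fix a scale $a$. Apply Lemma~\ref{lem:pot}(a) to each $i$, and then Lemma~\ref{lem:pot}(b) with $U=V$. In the notation of that lemma,
\begin{align*}
\sum_i\Phi_a(u_i,v_i)&\le\Phi_a(u,v)-|y'-Vy|^2-2a(r-a)_+(1-A)+2\re\ip{y'}w+|w|^2\\
&\le\Phi_a(u,v)-\tfrac\delta3a(r-a)_++2\re\ip{Vy}w+2|w|^2 .
\end{align*}
The second line uses $2\re\ip{y'-Vy}w\le|y'-Vy|^2+|w|^2$ and $1-A\ge\delta/6$. Also, $\sum_i|v_i-u_i|^2=|v-u|^2+2\re\ip{V(v-u)}w+|w|^2$. With $z:=v-u+\sum_k\kappa_ky_{a_k}(u,v)$, we obtain
\begin{equation}\label{eq:mid}
\sum_i\Phi(u_i,v_i)-\Phi(u,v)\le2\re\ip{Vz}w-\frac\delta3\sum_k\kappa_ka_k(r-a_k)_++3R^2h^2 .
\end{equation}

It remains to bound the first term. It vanishes if $v=0$, so let $\hat v:=v/|v|$. The vector $z$ lies in the code space. Write $z=\mu\hat v+s\zeta$, where $s\ge0$ and $\zeta\perp v$ is a unit vector of the code space. Since $|y_{a_k}(u,v)|\le r\le R$,
\[
|\mu|\le|z|\le3R,\qquad s|v|=|v\wedge z|\le|v\wedge u|+\kappa r|v|\le(1+\kappa R)\,r .
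\]
By Eq.~\eqref{eq:w}, the component along $\hat v$ contributes at most $|\mu||w|^2/|v|\le3R^2h^2$.

For the other component, consider the logical observable $Y:=\zeta\hat v^\dagger+\hat v\zeta^\dagger$, which has norm one. With $\tilde w:=(W\otimes I)w$, the vectors $Tv$ and $Tv+\tilde w$ purify $\mc N_0(vv^\dagger)$ and $\mc N_1(vv^\dagger)$. Hence
\[
2g|v|^2\ge\Tr\big[Y(\mc N_1-\mc N_0)(vv^\dagger)\big]=2\re\ip{(Y\otimes I)Tv}{\tilde w}+\ip{\tilde w}{(Y\otimes I)\tilde w}.
\]
By Eq.~\eqref{eq:T}, $(Y\otimes I)Tv$ is within $4\sqrt\delta|v|$ of $TYv=|v|T\zeta$. Moreover $\ip{T\zeta}{\tilde w}=\ip{V\zeta}w$. It follows that
\[
2\re\ip{V\zeta}w\le|v|\,(2g+8h\sqrt\delta+h^2).
\]
Multiplying by $s$ gives at most $2(1+\kappa R)r(g+4h\sqrt\delta)+2R^2h^2$. Substituting both contributions into Eq.~\eqref{eq:mid} proves the lemma.
\end{proof}

\subsection{Unraveling a scheme}\label{sm:tree}

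Fix a scheme, a potential and a threshold $R\ge2$. We build a tree in which each branch carries a record of outcomes and a pair $(u,v)$. The following property holds at every time: summing $uu^\dagger$, or $vv^\dagger$, over the branches with a given record yields the unnormalized state for that record under $\Lambda_0$, or under $\Lambda_1$. In particular $\sum|u|^2=1$, summed over all branches.

\begin{enumerate}
\item Decompose each $\rho_{o_0}$ into rank-one terms $uu^\dagger$, and start a branch $(u,u)$ for each term.
\item At an instrument or at the final measurement, split $(u,v)$ into the pairs $(U_iu,U_iv)$, where $U_i$ runs over the Kraus operators of all outcomes. Extend the record by the corresponding outcome. Pairs $(0,0)$ are dropped.
\item Just before a query, \emph{freeze} each branch with $|v|>R|u|$. Its descendants are no longer tracked, and at queries they are split using arbitrary Kraus operators of $\Lambda_0$ and $\Lambda_1$. All other branches are \emph{live}. Split each live branch by applying Lemma~\ref{lem:step} to $(u,v)/|u|$ and rescaling. The record does not change.
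\end{enumerate}

The splitting at a query depends on the whole branch. This is allowed, because the scheme chooses its operations from the record alone.

Let $\Phi_t$ be the sum of $\Phi$ over the live branches just after query $t$, plus the value of $\Phi$ on each frozen branch at the moment it was frozen. Then $\Phi_0=0$, and step 2 never increases this total. The outcome distributions are coarse-grainings of the distributions $|u|^2$ and $|v|^2$ on the leaves, so $\Hel(p_0,p_1)\le\sum_{\rm leaves}(|u|-|v|)^2$. A live leaf contributes at most $|u-v|^2\le\Phi(u,v)$. The descendants of a frozen branch $(u,v)$ together contribute at most $|u|^2+|v|^2\le\frac{R^2+1}{(R-1)^2}(|v|-|u|)^2$. Therefore
\begin{equation}\label{eq:final}
\Hel(p_0,p_1)\le\frac{R^2+1}{(R-1)^2}\,\Phi_N .
\end{equation}
For a live branch, let $r$ refer to the normalized pair $(u,v)/|u|$. Then $|u|^2r^2\le|v-u|^2$. So, just before query $t+1$,
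\begin{equation}\label{eq:r}
\sum_{\rm live}|u|^2\le1,\qquad\sum_{\rm live}|u|^2r^2\le\Phi_t,\qquad\sum_{\rm live}|u|^2r\le\sqrt{\Phi_t}.
\end{equation}

\begin{proof}[Proof of the second inequality of Theorem~\ref{th:main}]
Let $\Gamma:=\sum_{m=1}^N\gamma_m^2\ge h^2$. Take $R=2$. For each $k\le N$ with $\gamma_k>0$, choose
\begin{equation}
\kappa_k:=\gamma_k^2/\Gamma,\qquad a_k:=288\,\Gamma/\gamma_k .
\end{equation}
Then $\kappa=1$, and the scales $a_k$ are non-decreasing. Consider one application of Lemma~\ref{lem:step}. Let $m$ be the largest integer in $[1,N]$ with $\delta\le1/m$. Then $\gamma_m>0$, and the first term on the right of Eq.~\eqref{eq:step} is at most $24r\gamma_m$. There are three cases.
\begin{itemize}
\item If $m=N$, then $24r\gamma_N\le r^2/N+144N\gamma_N^2\le r^2/N+144\,\Gamma$.
\item If $r<2a_m$, then $24r\gamma_m\le13824\,\Gamma$.
\item If $m<N$ and $r\ge2a_m$, then $\delta>1/(m+1)\ge1/(2m)$, and $r-a_k\ge r/2$ for all $k\le m$. Hence
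\[
\frac\delta3\sum_k\kappa_ka_k(r-a_k)_+\ge\frac1{6m}\sum_{k=1}^m288\,\gamma_k\cdot\frac r2\ge24r\gamma_m ,
\]
so the loss cancels the gain.
\end{itemize}
In every case, the right side of Eq.~\eqref{eq:step} is at most $r^2/N+14000\,\Gamma$. Multiply by $|u|^2$ and sum over the live branches. By Eq.~\eqref{eq:r},
\[
\Phi_{t+1}\le(1+1/N)\,\Phi_t+14000\,\Gamma .
\]
Thus $\Phi_N\le14000(e-1)N\Gamma$. Together with Eq.~\eqref{eq:final}, this completes the proof of Theorem~\ref{th:main}.
\end{proof}

\section{Bounds on channel estimation}\label{sm:est}

In this section we prove Theorem~\ref{th:est}. For a code, let $\dot g:=\frac12\|\dot{\mc N}\|$, where $\mc N_\theta(\rho):=\mc D\circ\Lambda_\theta(E\rho E^\dagger)$. Let $G(\delta)$ be the maximum of $\dot g$ over codes with error at most $\delta$, or $0$ if there are none. We apply the previous section to the pair $(\Lambda_0,\Lambda_\theta)$. As $\theta\to0$, the signal of a code is $|\theta|\dot g+o(\theta)$, uniformly over codes. Let $V_\theta$ be the isometry formed from the $K_j(\theta)$. Then $h\le\|V_\theta-V_0\|$, so $\dot h:=\limsup_{\theta\to0}h/|\theta|$ is finite.

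The Fisher information $\sum_{\bm o:p_0(\bm o)>0}\dot p(\bm o)^2/p_0(\bm o)$ of a scheme is at most $\liminf_{\theta\to0}4\Hel(p_0,p_\theta)/\theta^2$. So Theorem~\ref{th:main} gives
\begin{equation}\label{eq:Fup}
F_N\le8CN\sideset{}{'}\sum_{m\le N}\Big(G(1/m)^2+\frac{\dot h^2}m\Big),
\end{equation}
where the prime restricts the sum to those $m$ for which a code with error at most $1/m$ exists. This needs only that $\Lambda_\theta$ is differentiable and that $\dot h<\infty$.

In the other direction, take the code attaining $G(1/m)$ and let $k=\lceil m/20\rceil$. Dividing Eq.~\eqref{eq:ramsey} by $|\theta|$ and letting $\theta\to0$ shows that the derivative of $\mc N_\theta^k$ has norm at least $k\dot g$. So some two-outcome experiment with $k$ queries has $\dot p\ge k\dot g/2$. Its Fisher information is at least $4\dot p^2\ge k^2\dot g^2$. Repeating it gives
\begin{equation}\label{eq:Flow}
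F_N\ge\tfrac1{40}\,N\,m\,G(1/m)^2\qquad\text{for all }m\le N .
\end{equation}
Since $\dot\Lambda\ne0$, we have $G(1)>0$, and so $F_N=\Omega(N)$.

\begin{lemma}\label{lem:kl}
Every code with error at most $\delta$ satisfies
\[
\|\tl(E^\dagger K_i^\dagger K_jE)\|\le4\sqrt\delta\,\big(\|K_i\|+\|K_j\|+2\sqrt\delta\big),\qquad
\big|\dot g-\tfrac12\gap(E^\dagger HE)\big|\le4\sqrt\delta\,\|\dot V\| .
\]
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:T}, $WK_iE$ is within $2\sqrt\delta$ of $I\otimes\omega_i$ for some vector $\omega_i\in\mc H_F$. So $E^\dagger K_i^\dagger K_jE$ is within $2\sqrt\delta(\|K_i\|+\|K_j\|)+4\delta$ of $\ip{\omega_i}{\omega_j}I$. Taking the traceless part at most doubles the norm.

For the second bound, let $\dot T:=(W\otimes I)\dot VE$, so that $T^\dagger\dot T=-iE^\dagger HE$. For Hermitian $Y$ with $\|Y\|\le1$, we have $\Tr[Y\dot{\mc N}(\rho)]=2\re\Tr[\rho\,T^\dagger(Y\otimes I)\dot T]$. By Eq.~\eqref{eq:T}, this is within $8\sqrt\delta\|\dot V\|$ of $2\re\Tr[\rho\,YT^\dagger\dot T]=\Tr\big(Y(-i)[E^\dagger HE,\rho]\big)$. The qubit map $-i[E^\dagger HE,\cdot\,]$ has norm $\gap(E^\dagger HE)$.
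\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:est}(a)]
An isometry $E$ has a decoder with error $0$ exactly when $EE^\dagger$ is correctable~\cite{kl}. By Lemma~\ref{lem:kl}, the claimed limit is $4G(0)^2$. For a code with error $0$, the proof of that lemma gives $\dot{\mc N}=-i[E^\dagger HE,\cdot\,]$. Iterating the code $N$ times rotates the logical qubit by the angle $N\theta\gap(E^\dagger HE)$, to first order in $\theta$. Hence $F_N\ge4G(0)^2N^2$.

For the converse, fix $R\ge2$ and $\kappa,\delta_0\in(0,1)$. Use the tree of Sec.~\ref{sm:tree} with a single scale $a:=60(1+\kappa R)h/(\kappa\delta_0)$ of weight $\kappa$. The first term on the right of Eq.~\eqref{eq:step} is at most $10(1+\kappa R)rh$. If $\delta>\delta_0$ and $r\ge2a$, the second term cancels it. If $r<2a$, it is $O(h^2)$. If $\delta\le\delta_0$, it is at most $2\nu r$, where
\[
\nu:=(1+\kappa R)\big(g_0+4h\sqrt{\delta_0}\big)
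\]
and $g_0$ is the largest signal among codes with error at most $\delta_0$, or $0$ if there are none. By Eq.~\eqref{eq:r},
\[
\Phi_{t+1}\le\Phi_t+2\nu\sqrt{\Phi_t}+bh^2\le\big(\sqrt{\Phi_t}+\nu\big)^2+bh^2,
\]
where $b$ depends only on $R,\kappa,\delta_0$. By induction, $\sqrt{\Phi_t}\le\nu t+h\sqrt{bt}$. Now use Eq.~\eqref{eq:final}, let $\theta\to0$, and then let $N\to\infty$:
\[
\limsup_{N\to\infty}\frac{\sqrt{F_N}}N\le2\,\frac{\sqrt{R^2+1}}{R-1}\,(1+\kappa R)\big(G(\delta_0)+4\dot h\sqrt{\delta_0}\big).
\]
The set of codes is compact, so $G(\delta_0)\to G(0)$ as $\delta_0\to0$. Letting $\delta_0\to0$, then $\kappa\to0$, then $R\to\infty$ leaves $2G(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:est}(b) and (c)]
Describe a code by the entries of $E$ and of the Choi matrix of $\mc D$. The set of codes and the functions $\delta$ and $\dot g$ are then semialgebraic over $\mathbb R$. By the Tarski--Seidenberg theorem, so is $G$. A semialgebraic function on $(0,1]$ either vanishes near $0$ or equals $(c_0+o(1))\delta^\beta$ as $\delta\to0$, with $c_0\ne0$ and $\beta\in\mathbb Q$~\cite{vdd}. Set $\beta=\infty$ in the first case. Since $G$ is bounded, $\beta\ge0$.

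If $\beta<1/2$, then Eq.~\eqref{eq:Fup}, and Eq.~\eqref{eq:Flow} with $m=N$, give $F_N=\Theta(N^{2-2\beta})$. If $\beta\ge1/2$, then Eq.~\eqref{eq:Fup} gives $F_N=O(N\log N)$. This proves (b) with $\alpha=\max\{1,2-2\beta\}$. If no projector is correctable, then by compactness the error of all codes is bounded away from $0$. The sum in Eq.~\eqref{eq:Fup} then has boundedly many terms, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:est}(d)]
An estimator distinguishes $\theta=0$ from $\theta=3\varepsilon$, so $D_N\ge1/9$ for this pair. Here $\gamma_m\le3\varepsilon G(1/m)+O(\varepsilon^2+\varepsilon/\sqrt m)$. Theorem~\ref{th:main} gives $D_N=O(\varepsilon^2N^\alpha+\varepsilon^4N^2)$, and so $N=\Omega(\varepsilon^{-2/\alpha})$.

For the upper bound we halve the uncertainty in stages, as in iterative phase estimation~\cite{higgins}. Suppose that $|\theta-\hat\theta|\le\xi$, with $\xi$ small. Applying $e^{i\hat\theta H}$ before each query reduces this to the case $\hat\theta=0$. Let $m:=\lceil(c_1/\xi)^{2/\alpha}\rceil$ and $k:=\lceil m/1000\rceil$. Take the code attaining $\dot g=G(1/m)$, adjusted as in Lemma~\ref{lem:ramsey}. Since $2/\alpha=1/(1-\beta)<2$, we have $m\dot g\xi=\Theta(c_1)$, while $m\xi^2\to0$ as $\xi\to0$. Also $\mc X=\theta\dot{\mc N}+O(\xi^2)$. Fix $c_1$ so small that $m\|\mc X\|\le2$ for all small $\xi$. Then Eq.~\eqref{eq:ramsey} gives
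\[
\|\mc N_\theta^k-\mc N_0^k-k\theta\dot{\mc N}\|\le k\big(\dot g\xi/50+O(\xi^2)\big)\le k\dot g\xi/10 .
\]
Choose a state $\rho$ and a projector $\Pi$ with $\Tr[\Pi\dot{\mc N}(\rho)]=\dot g$. The probability $\Tr[\Pi\mc N_\theta^k(\rho)]$ equals a known number plus $k\dot g\theta$, up to an error $k\dot g\xi/10$. As $k\dot g\xi=\Theta(1)$, Hoeffding's inequality shows that $O(j)$ repetitions determine $\theta$ to within $\xi/2$, except with probability $2^{-j}/3$.

Run this stage with $\xi=2^j\varepsilon$ for $j=\lceil\log_2(\theta_0/\varepsilon)\rceil,\dots,1$. The total failure probability is at most $1/3$. The number of queries is $\sum_jO\big(j\,(2^j\varepsilon)^{-2/\alpha}\big)=O(\varepsilon^{-2/\alpha})$.
\end{proof}

\section{Bounds in continuous time}\label{sm:lindblad}

\begin{proof}[Proof of Theorem~\ref{th:lindblad}]
If $P$ exists, frequent error correction gives unitary logical evolution with signal Hamiltonian $\theta PHP$, so $F(T)=\Theta(T^2)$~\cite{zzpj}. Suppose now that no such $P$ exists. Subdividing the time step cannot decrease the optimal Fisher information. It therefore suffices to bound $F_N$ for $\Lambda_\theta=e^{\tau\mc L_\theta}$ as $\tau=T/N\to0$.

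The Bures distance $\sqrt{2-2f}$ is a metric that channels contract, and $e^{-isH}$ moves a state by at most $|s|\|H\|$ in it. By the Trotter formula, $\dot h\le\tau\|H\|$. Hence $G\le\tau\|H\|$ as well.

Let $H_0$ be the Hamiltonian part of $\mc L_0$. Let $\Lambda'_\theta$ have Kraus operators $K_ie^{-i\theta\tau H}$, where $K_0:=e^{-i\tau H_0}(I-\tau\sum_iL_i^\dagger L_i)^{1/2}$ and $K_i:=\sqrt\tau L_i$ for $i\ge1$. At $\theta=0$, the families $\Lambda_\theta$ and $\Lambda'_\theta$ agree up to $O(\tau^2)$, both in value and in derivative.

Fix $s\ge1$, and take a code with error at most $\tau/s$ for $\Lambda_0$. For small $\tau$, its error for $\Lambda_0'$ is at most $2\tau/s$. Apply Lemma~\ref{lem:kl} to $\Lambda'_\theta$, using the products $K_0^\dagger K_i$ and $K_i^\dagger K_j$. For small $\tau$, and with a constant $C_1$ that depends only on $\mc L_0$,
\[
\|\tl(E^\dagger L_iE)\|,\ \|\tl(E^\dagger L_i^\dagger L_jE)\|\le C_1/\sqrt s,\qquad\dot g\le\tfrac\tau2\gap(E^\dagger HE)+O(\tau^{3/2}).
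\]
Let $\varphi(s)$ be the maximum of $\gap(E^\dagger HE)$ over isometries that obey the first two bounds, or $0$ if there are none. By compactness and our assumption, $\varphi(s)\to0$ as $s\to\infty$. Splitting the sum in Eq.~\eqref{eq:Fup} at $m=s/\tau$ gives
\[
F_N\le8CN\Big[\frac s\tau\,\tau^2\|H\|^2+N\tau^2\big(\varphi(s)+O(\sqrt\tau)\big)^2+\tau^2\|H\|^2(1+\ln N)\Big].
\]
Letting $N\to\infty$ yields $F(T)\le8C\big[sT\|H\|^2+T^2\varphi(s)^2\big]$ for every $s\ge1$. Hence $F(T)=o(T^2)$.
\end{proof}

\section{Intermediate scalings}\label{sm:examples}

All our examples are weak measurements whose outcome is given to the learner. Let $S_1,\dots,S_L$ be Hermitian with $\|S_l\|\le1$. For $j=(l,\pm)$, put $M_j:=(I\pm S_l/2)/(2L)$. The family that \emph{monitors} the $S_l$ is
\begin{equation}
\Lambda_\theta(\rho):=\sum_j\sqrt{M_j}\,e^{-i\theta H}\rho\,e^{i\theta H}\sqrt{M_j}\otimes\ketbra jj .
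\end{equation}
For this family, $\mathrm{span}\{K_i^\dagger K_j\}=\mathrm{span}\{I,S_1,\dots,S_L\}$. To monitor a non-Hermitian operator means to monitor its real and imaginary parts, rescaled if necessary. Below, $x\lesssim y$ means $x=O(y)$ with a constant that depends only on the family.

\begin{lemma}\label{lem:mon}
Let $\eta(E):=\max_l\|\tl(E^\dagger S_lE)\|$. Every code with error $\delta$ has $\eta(E)\lesssim\sqrt\delta$. Conversely, every isometry $E$ has a decoder with error at most $\eta(E)^2/2$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:kl}. For the second, write $\sqrt{M_j}E=U_j(E^\dagger M_jE)^{1/2}$ with an isometry $U_j$. The decoder reads $j$, applies $U_j^\dagger$ on the range of $U_j$, and outputs a fixed state otherwise. Then $\mc N_0$ has Kraus operators $(E^\dagger M_jE)^{1/2}$. The eigenvalues of $E^\dagger M_jE$ are $\pi_j(1\pm s_j)$, where $\sum_j\pi_j=1$ and $0\le s_j\le\eta(E)$. So $F_e=\sum_j\pi_j\big(1+\sqrt{1-s_j^2}\big)/2\ge1-\eta(E)^2/2$.
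\end{proof}

We will use that the Hilbert--Schmidt norm of $\tl(xy^\dagger)$, for $x,y\in\mathbb C^2$, obeys
\begin{equation}\label{eq:rank1}
\tfrac12|x|^2|y|^2\le\|\tl(xy^\dagger)\|_2^2=|x|^2|y|^2-\tfrac12|\ip xy|^2\le|x|^2|y|^2 .
\end{equation}
For a basis state $\ket j$ of the probe, write $x_j:=E^\dagger\ket j$ and $n_j:=|x_j|\le1$. Then $E^\dagger\ketbra jkE=x_jx_k^\dagger$.

The three-level example in the main text monitors $\ketbra11$. By Eq.~\eqref{eq:rank1}, $n_1^2\lesssim\sqrt\delta$, so $\|E^\dagger HE\|\le2n_1\lesssim\delta^{1/4}$. The code given there attains this order. Hence $\beta=1/4$ and $\alpha=3/2$.

\subsection{Every rational exponent}

\begin{proof}[Proof of Theorem~\ref{th:examples}(a)]
Take the basis $\ket0,\dots,\ket q,\ket*$ and $H:=\ketbra0p+\ketbra p0$. Monitor
\[
A_s:=\ketbra0{s+1}-\ketbra1s\quad(1\le s\le q-1),\qquad A_q:=\ketbra0q .
\]
We show that $G(\delta)=\Theta(\delta^{p/(2q)})$. This gives $\alpha=2-p/q$.

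For small $t>0$, take the codewords $\ket{0_L}\propto\sum_{j=0}^qt^j\ket j$ and $\ket{1_L}=\ket*$. Then $E^\dagger A_sE=0$ for $s<q$, and $\eta(E)\le t^q$. Also $\gap(E^\dagger HE)=\Theta(t^p)$. By Lemmas~\ref{lem:kl} and~\ref{lem:mon}, $G(t^{2q})=\Omega(t^p)$.

Conversely, take any code with error at most $\delta\in(0,1]$, and put $\eta:=\sqrt\delta$. Lemma~\ref{lem:mon} and Eq.~\eqref{eq:rank1} give $n_0n_q\lesssim\eta$ and
\begin{equation}\label{eq:chain}
n_0n_{s+1}\lesssim n_1n_s+\eta,\qquad n_1n_s\lesssim n_0n_{s+1}+\eta\qquad(0\le s\le q-1).
\end{equation}
The case $s=0$ is trivial. Let $\mu_s:=n_0n_s+\eta$. For $1\le s\le q-1$, two uses of Eq.~\eqref{eq:chain} give
\[
(n_0n_s)^2\lesssim n_0n_s(n_1n_{s-1}+\eta)=(n_0n_{s-1})(n_1n_s)+\eta\,n_0n_s\lesssim\mu_{s-1}\mu_{s+1}+\eta\mu_s .
\]
Since $\eta\le\sqrt{\mu_{s-1}\mu_{s+1}}$, it follows that $\mu_s^2\le C_2\,\mu_{s-1}\mu_{s+1}$ for a constant $C_2\ge1$. So the sequence $\ln\mu_s+\frac12s^2\ln C_2$ is convex on $0\le s\le q$, and
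\[
\mu_p\lesssim\mu_0^{1-p/q}\mu_q^{p/q}\lesssim\eta^{p/q}.
\]
Finally $\|E^\dagger HE\|\le2\mu_p$, and Lemma~\ref{lem:kl} gives $\dot g\lesssim\eta^{p/q}$.
\end{proof}

\subsection{A logarithmic gain from feedforward}

\begin{proof}[Proof of Theorem~\ref{th:examples}(b)]
Take the basis $\ket0,\dots,\ket3$ and $H:=i\ketbra32-i\ketbra23$. Monitor $\ketbra22$ and $\ketbra33$. Every code has $n_2^2,n_3^2\lesssim\sqrt\delta$, so $G(\delta)\lesssim\sqrt\delta$. By Eq.~\eqref{eq:Fup}, $F_N=O(N\log N)$.

For the lower bound, let $E_t$, for $t\in(0,1)$, have the codewords
\[
\ket{0_L}=\sqrt{1-t}\ket0+\sqrt t\ket2,\qquad\ket{1_L}=\sqrt{1-t}\ket1+\sqrt t\ket3 .
\]
In each round the scheme encodes a qubit with $E_t$, makes a query, records $j$, and decodes as in Lemma~\ref{lem:mon}. It aborts if the probe is found outside the range of $U_j$. This has probability $0$ at $\theta=0$. Otherwise the qubit is acted on by $(E_t^\dagger M_jE_t)^{-1/2}E_t^\dagger M_je^{-i\theta H}E_t$.

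We have $E_t^\dagger M_jE_t=\mathrm{diag}(p_j,q_j)$, where one of $p_j,q_j$ is $1/4$ and the other is $(1\pm t/2)/4$. Also $E_t^\dagger M_j(-iH)E_t\ket0=b_j\ket1$, where $b_j:=t\bra3M_j\ket3\in[0,3t/8]$ and $\sum_jb_j=t$. Start the qubit in $\ket0$. By induction, its unnormalized state for a record that has probability $\pi$ at $\theta=0$ is $\sqrt\pi(\ket0+\theta x\ket1)+O(\theta^2)$. The number $x\ge0$ is determined by the record, and evolves as
\begin{equation}
x\mapsto x'=\frac{q_jx+b_j}{\sqrt{p_jq_j}}\qquad\text{with probability }p_j .
\end{equation}
Measuring the Pauli operator $X$ at the end gives the Fisher information $4\,\mathbb E[x^2]$. One round satisfies
\begin{equation}\label{eq:walk}
\mathbb E[x'^2\,|\,x]=\sum_j\frac{(q_jx+b_j)^2}{q_j}\ge(x+t)^2,\qquad|x'-x|\le3t(x+1).
\end{equation}
The first bound is the Cauchy--Schwarz inequality.

Now put $y:=x^2+e^2$ and $\ell:=\ln y\ge2$, and choose the next code by the rule
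\begin{equation}
t:=c_2\,\ell/\sqrt y\ \le c_2,\qquad c_2:=10^{-5}.
\end{equation}
We claim that $\Upsilon(y):=y/\ln y$ has a drift bounded below by a positive constant. On $[e^2,\infty)$ we have $\Upsilon'\ge1/(2\ln y)$ and $-1/(y\ln^2y)\le\Upsilon''\le0$. Let $y':=x'^2+e^2$. From Eq.~\eqref{eq:walk}, together with $x+1\le2\sqrt y$ and $t(x+1)\le x+t$, we get
\[
\mathbb E[y'-y\,|\,x]\ge t(x+t),\qquad|y'-y|\le30\,t\sqrt y\,(x+t)\le y/2 .
\]
Between $y$ and $y'$ we therefore have $\Upsilon''\ge-8/(y\ell^2)$. Let $s:=t(x+t)/\ell=c_2(x+t)/\sqrt y\le2c_2$. Taylor's theorem gives
\[
\mathbb E[\Upsilon(y')-\Upsilon(y)\,|\,x]\ge s/2-3600s^2\ge s/4 .
\]
If $x\ge1$, then $x/\sqrt y\ge1/3$. If $x\le1$, then $t/\sqrt y\ge c_2/5$. So $s\ge c_2^2/5$ in both cases, which proves the claim.

After $N$ rounds, concavity gives $\Upsilon(\mathbb Ey)\ge\mathbb E\Upsilon(y)\ge c_2^2N/20$. Hence $\mathbb Ey=\Omega(N\log N)$, and so $F_N=\Omega(N\log N)$.
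\end{proof}

In both (a) and (b), $F_N$ grows faster than $N$. With entanglement the only possibilities are $\Theta(N)$ and $\Theta(N^2)$~\cite{zhoujiang}, so these families reach the Heisenberg limit with entanglement. This completes the proof of Theorem~\ref{th:examples}.

\subsection{Hardness of the criterion}

\begin{proof}[Proof of Proposition~\ref{prop:np}]
We reduce from the NP-complete problem \textsc{Partition}~\cite{karp}: given integers $w_1,\dots,w_q$, decide whether $\sum_js_jw_j=0$ for some signs $s_j=\pm1$. Take the basis $\ket0,\dots,\ket q,\ket*$ and $H:=\ketbra00$. Monitor
\[
(\ket j-\ket0)(\bra j+\bra0)\quad(1\le j\le q),\qquad\sum_{j=1}^qw_j\ketbra0j .
\]
A $2\times2$ matrix of rank at most one is proportional to $I$ only if it vanishes. So $EE^\dagger$ is correctable exactly when $x_j=\pm x_0$ for every $1\le j\le q$, and either $x_0=0$ or $\sum_jw_jx_j=0$. Moreover, $\gap(E^\dagger HE)>0$ exactly when $x_0\ne0$. A correctable projector with positive gap thus yields a solution. Conversely, a solution yields such a projector, with codewords $\ket{0_L}\propto\ket0+\sum_js_j\ket j$ and $\ket{1_L}=\ket*$. Theorem~\ref{th:est}(a) finishes the proof.
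\end{proof}

\end{document}
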